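# SHARP DIMENSION LIMITS FOR BOOTSTRAP WITH NON-NEGATIVE WEIGHTS IN MISSPECIFIED LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a contrast of the best linear predictor, with $n$ observations and $p\le n/2$ sub-Gaussian regressors. For fixed $k$, and moment bounds large enough in terms of $k$, the minimax error of estimators computed from $k$ weighted least squares fits has order $n^{-1/2}+(p/n)^k$. The weights are arbitrary non-negative numbers that depend on the data only through previously fitted contrasts. Consequently, a bootstrap that uses $r$ such refits per replicate can be consistent over these models if and only if $p=o(n^{(2r+1)/(2r+2)})$. With one refit, no such weights improve on the rate $n^{3/4}$ of the paired bootstrap. Asymptotically degenerate weights, with their usual scaling, fail unless $p=o(n^{1/2})$.

*Key words and phrases:* Generalised bootstrap, regression, dimension asymptotics, minimax lower bound, bias correction.

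## 1. Introduction

Let $(x_i,y_i)$, $1\le i\le n$, be i.i.d. with $x_i\in\mathbb R^p$, and write

$$y_i=x_i^T\beta+e_i,\qquad Ex_ie_i=0. \tag{1.1}$$

The dimension $p$ may grow with $n$, and $E(e_i\mid x_i)$ need not vanish. For a unit vector $c$, let $\hat\theta$ be the least squares estimator of $\theta=c^T\beta$. Its bias can be of order $p/n$, and a resampling method must reproduce this bias once $p$ is comparable to $n^{1/2}$.

Mammen (1993) proved, under moment conditions, that the paired bootstrap is consistent when $p^4/n^3\to0$. Chatterjee and Bose (2002) replaced its multinomial counts by general non-negative exchangeable weights and asked how fast $p$ may grow when the weights are well chosen. They assert that weights with rapidly vanishing variance extend the range to $p/n\to0$.

We give the exact answer to their question, and it differs from theirs. No non-negative weights drawn independently of the data go beyond $p^4/n^3\to0$, and the degenerate weights stop at $p^2/n\to0$. The first fact follows from a more general one: for fixed $k$, the best accuracy obtainable from $k$ such fits is $n^{-1/2}+(p/n)^k$, however the fits are combined, and even if the weights adapt to earlier fitted contrasts.

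Earlier negative results concern particular methods. El Karoui and Purdom (2018) showed that the paired and residual bootstraps fail when $p$ is proportional to $n$. Lin *et al.* (2024) established the $n^{1/2}$ barrier for plug-in $Z$-estimators, and Jiao and Han (2020) studied the limits of jackknife and bootstrap bias correction in the binomial model. He and Lam (2024) found optimal confidence intervals based on a fixed number of reruns of an estimator. That is the closest framework to ours, but it assumes a centred normal limit and so excludes the bias studied here. We know of no earlier dimension barrier covering all non-negative weights.

The barrier is a property of reweighting and not of the data. Analytic bias correction works up to about $n^{2/3}$ (Chang *et al.* (2023)), and the estimator of Chang and Kuchibhotla (2026) is asymptotically normal when $p\log^2n=o(n)$. Rates resembling ours occur for functionals of limited smoothness (Koltchinskii and Zhilova (2021)), whereas $\theta$ is an analytic function of second moments.

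The main difficulty is that the fits are observed exactly. Nearly equal weight vectors reveal derivatives of the estimator, and very uneven ones lie outside the range of Taylor expansions. We therefore construct a design in which a fitted coefficient is *exactly* a product of $k$ linear factors divided by a controlled polynomial. Whatever the weights, each factor is displaced from its population value by at least a multiple of $p/n$, with high probability. Hence there is a parameter value at which all $k$ fits vanish while the target is at least of order $(p/n)^k$. A change of measure turns this into a bound for arbitrary ways of combining the fits.

## 2. The resampling technique

Write $X=(x_1,\dots,x_n)^T$ and $\boldsymbol y=(y_1,\dots,y_n)^T$. For $w\in[0,\infty)^n$ put

$$\hat\beta(w)=\Big(\sum w_ix_ix_i^T\Big)^{-1}\sum w_ix_iy_i,\qquad \hat\theta(w)=c^T\hat\beta(w),$$

so that $\hat\theta=\hat\theta(\mathbf 1)$. If the matrix is singular, the fit reports only that fact. In explicit formulas such a fit counts as $0$. Let $\zeta$ be an auxiliary random element independent of the data.

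A ***$k$-fit statistic*** is obtained in two steps.

1. For $l=1,\dots,k$, choose $w^l\in[0,\infty)^n$ as a function of $\zeta$ and $\hat\theta(w^1),\dots,\hat\theta(w^{l-1})$.
2. Report a real function of $\zeta$, the vectors $\hat\beta(w^1),\dots,\hat\beta(w^k)$, the responses $\boldsymbol y$ and the matrix $XX^T$.

These functions need only be measurable, and may depend on $n,p,c$. Since $\boldsymbol y$ and $XX^T$ determine all residuals and leverages, these are available in the second step.

A ***bootstrap of order $r$*** is an $(r+1)$-fit statistic $G$ whose first weight vector is $\mathbf 1$. Its conditional law given the data, $\mathcal L^B(G)$, is used to estimate $\mathcal L(\hat\theta-\theta)$. Thus each replicate uses $r$ refits, and the number of replicates is unlimited.

Order one includes $G=a_n(\hat\theta(w)-\hat\theta)$ for any random non-negative weights independent of the data and any scaling $a_n$. This covers the paired, Bayesian and $m$ out of $n$ bootstraps and delete-$d$ jackknife histograms. It also covers all schemes of Chatterjee and Bose (2002), with their rule of reverting to $\hat\theta$ when too many weights are small.

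Our upper bounds use classical extrapolation over sample sizes (Schucany *et al.* (1971), Bickel and Yahav (1988)). Fix $\lambda>1$. For $l=0,\dots,r$, let $\hat\theta_l$ be the least squares estimate from $m_l=\lfloor n\lambda^{-l}\rfloor$ observations drawn without replacement, independently for different $l$. Set

$$T_{r,\lambda}=\sum_{l=0}^r\alpha_l\hat\theta_l,\qquad \alpha_l=\prod_{0\le j\le r,\ j\ne l}(1-\lambda^{l-j})^{-1}.$$

By Lagrange interpolation at zero,

$$\sum_l\alpha_l=1,\qquad \sum_l\alpha_l\lambda^{lj}=0\quad(1\le j\le r). \tag{2.1}$$

For $r\ge1$, let $\lambda_r$ be a solution of

$$\sum_{l=1}^r\alpha_l^2(\lambda^l-1)=1. \tag{2.2}$$

One exists because the left side tends to $\infty$ as $\lambda\downarrow1$ and to $0$ as $\lambda\to\infty$. Then $G_r=\hat\theta-T_{r,\lambda_r}$ is a bootstrap of order $r$. For $r=1$ it is half-sampling.

## 3. Main results

We write $\|\cdot\|_t$ for the $L^t$ norm, $|\cdot|$ for Euclidean and operator norms, and $d_\infty$ for the Kolmogorov distance. Let $\mathcal P_p(L)$ be the set of laws of $(x,y)$ with

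$$Exx^T=I_p,\qquad \|h^Tx\|_t\le L\sqrt t\quad\text{for all }|h|=1,\ t\ge2, \tag{3.1}$$

$$\|y\|_4\le L, \tag{3.2}$$

$$\tau^2:=E(c^Tx)^2e^2\ge L^{-2}. \tag{3.3}$$

These imply the standardised conditions (3.5), (3.6) and (3.8)–(3.10) of Chatterjee and Bose (2002), for every value of their $K$. Let $\rho_k(n,p,L)$ be the infimum of those $t$ for which some $k$-fit statistic $T$ satisfies $P(|T-\theta|>t)\le1/4$ for all $P\in\mathcal P_p(L)$.

**THEOREM 3.1.** *For every $k\ge1$ there is $L_k$ such that, for all $L\ge L_k$ and $1\le p\le n$,*

$$C^{-1}\{n^{-1/2}+(p/n)^k\}\le\rho_k(n,p,L)\le C\{n^{-1/2}+(p/n)^k\},$$

*where $C$ depends only on $k$ and $L$.*

For a bootstrap $G$ define

$$\Delta_n(G,L)=\sup_{P\in\mathcal P_p(L)}E\,d_\infty\big(\mathcal L^B(G),\mathcal L(\hat\theta-\theta)\big).$$

Call $G$ *consistent* if $\Delta_n(G,L)\to0$ for every $L$. Equivalently, the distance tends to zero in probability along every sequence of laws satisfying (3.1)–(3.3) with a fixed $L$.

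**THEOREM 3.2.** *Let $r\ge1$ be fixed and $p\le n/2$.*

(a) *If $p^{2r+2}/n^{2r+1}\to0$, then $G_r$ is consistent.*

(b) *Otherwise there is $L$ such that every bootstrap $G$ of order $r$ has $\limsup_n\Delta_n(G,L)\ge1/3$.*

**THEOREM 3.3.** *Let $p\le n/2$ and suppose that $p^2/n$ does not tend to zero. Let the weights $w_i\ge0$ be independent of the data, with $E(w_i-1)^2\le\sigma_n^2$ and $0<\sigma_n\to0$. Then $G=\sigma_n^{-1}(\hat\theta(w)-\hat\theta)$ is not consistent.*

*Remark 1.* Taking $r=1$ in Theorem 3.2 shows that Mammen's condition is optimal among all bootstraps of order one. No fixed order covers the whole range $p/n\to0$.

*Remark 2.* Theorem 3.3 contradicts Theorem 3.1 of Chatterjee and Bose (2002) under both their (3.13) and their (3.14). Take $p=\lceil n^{1/2}\rceil$, $\delta=1/2$ and independent weights $1\pm n^{-1/2}$ with equiprobable signs. (We read their (3.3) for each $n$ separately, since standardisation forces $E|x|^2=p$.) Their proof uses a centred normal limit for $n^{1/2}(\hat\theta-\theta)$, which, as their own Remark 4 notes, requires $\delta\ge1$ in general. Their case (3.12) is not affected by this example.

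*Remark 3.* The barrier also applies to confidence intervals. Let $G$ have order $r$, and let $J$ be any data-dependent interval carrying at least half the bootstrap mass of $\hat\theta-G$. The usual basic and percentile intervals are of this form. Then

$$P(\theta\in J,\ \mathrm{length}(J)\le t)\le2P(|\hat\theta-G-\theta|\le t).$$

By Lemma 4.2 below, if $p\le n$ and $p^{2r+2}/n^{2r+1}\to\infty$, such intervals cannot have both non-vanishing coverage and length $O_P(n^{-1/2})$ uniformly over $\mathcal P_p(L_{r+1})$.

*Remark 4.* The number $k$ is fixed, and our $L_k$ grows with it. The lower bounds do not cover negative weights, weights computed from leverages or residuals, or statistics that use $Xc$ directly, such as a sandwich standard error. The hard laws are misspecified, so no lower bound is claimed under $E(e\mid x)=0$.

## 4. Proofs

The first two theorems rest on two lemmas, whose proofs are postponed. The first is an expansion of the kind used by Mammen (1993). Put $\psi_i=c^Tx_ie_i$ and $\bar\psi=n^{-1}\sum\psi_i$.

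**LEMMA 4.1.** *Assume (3.1), (3.2) and $|c|\le1$, and fix $k\ge1$. There are $C=C(k,L)$ and numbers $B_1,\dots,B_{k-1}\in[-C,C]$, not depending on $n$, with the following property. If $\kappa=p/n\le1$ and $t>0$, then with probability at least $1-C/t-C\kappa$ the design is nonsingular and*

$$\Big|\hat\theta-\theta-\sum_{j<k}B_j\kappa^j-\bar\psi\Big|\le t\{\kappa^k+(\kappa/n)^{1/2}\}.$$

The second lemma needs a way of embedding one model in another. Let $Q$ be a law of $(x,y)$ in dimension $p'<p$ with $Exx^T=I$. Let $0<\pi\le1/4$, and let $z'\sim N(0,I_{p-p'})$. Put

$$(x^\circ,y^\circ)=\begin{cases}\pi^{-1/2}\big((x,0),\,y\big)&\text{with probability }\pi,\\ \big((0,(1-\pi)^{-1/2}z'),\,0\big)&\text{otherwise.}\end{cases}$$

Observations of the first kind are called *active*. For an orthogonal matrix $O$, let $Q^{\pi,O}$ be the law of $(Ox^\circ,y^\circ)$. If $c'$ consists of the first $p'$ coordinates of $O^Tc$, then $\theta=c'^T\beta(Q)$ under this law. Every nonsingular fit $\hat\theta(w)$ equals $c'^T$ times the weighted fit to the active pairs $(x,y)$.

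**LEMMA 4.2.** *Let $k\ge1$, $\delta\in(0,1)$ and $0<\pi\le1/4$. There are positive constants $L_0(k)$, $L(k,\pi)$, $\epsilon(k,\delta)$ and $p_*(k,\delta)$ with the following property. If $p_*\le p_0\le\min(p,\pi n/6)$, then for every $k$-fit statistic $T$ there is a law $P=Q^{\pi,O}\in\mathcal P_p(L)$ with*

$$P\Big(|T-\theta|\le\epsilon\Big(\frac{p_0}{\pi n}\Big)^k\Big)\le\delta.$$

*Here $Q$ has dimension less than $p_0$ and satisfies (3.1) and (3.2) with constant $L_0$.*

**PROOF OF THEOREM 3.1.** Apply Lemma 4.1 to each of the $k$ subsamples in $T_{k-1,2}$. Since $(p/m_l)^j=\lambda^{lj}(p/n)^j+O(1/n)$, the identities (2.1) remove the terms involving $B_j$. The averages of the $\psi_i$ have variance $O(1/n)$. This proves the upper bound when $p/n$ is below a small constant. Otherwise take $T=0$ and use $|\theta|\le L$.

For the lower bound let $L_k=\max\{2,L(k,1/4)\}$. First take $x\sim N(0,I)$ and $y=\theta c^Tx+e$, with $e$ independent standard normal and $\theta\in\{0,n^{-1/2}/2\}$. The two sample laws have Kullback–Leibler divergence $1/8$, and so total variation distance at most $1/4$. Hence $\rho_k\ge n^{-1/2}/4$.

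Next use Lemma 4.2 with $\pi=1/4$, $\delta=1/2$ and $p_0=\min(p,\lfloor n/24\rfloor)$. If $p_0\ge p_*$, then $p_0\ge p/48$ and $\rho_k\ge\epsilon\{p/(12n)\}^k$. If $p_0<p_*$, then $p$ is bounded and the first lower bound suffices. □

**PROOF OF THEOREM 3.2.** Put $k=r+1$.

(a) Fix a sequence of laws in $\mathcal P_p(L)$. The hypothesis says that $(p/n)^k=o(n^{-1/2})$. Let $B=\sum_{j\le r}B_j(p/n)^j$, and let $\bar\psi_l$ be the mean of the $\psi_i$ in subsample $l$. Lemma 4.1 and (2.1) give

$$\hat\theta-\theta=B+\bar\psi+o_P(n^{-1/2}),\qquad G_r=B-\sum_{l=1}^r\alpha_l(\bar\psi_l-\bar\psi)+o_P(n^{-1/2}).$$

By Markov's inequality, the last remainder is also negligible conditionally on the data, in probability.

Now $\|\psi_1\|_3\le\|c^Tx\|_{12}\|e\|_4$ is bounded. So $n^{1/2}\bar\psi/\tau\Rightarrow N(0,1)$, the sample variance of the $\psi_i$ is $\tau^2+o_P(1)$, and $\max|\psi_i|=o_P(n^{1/2})$. The last two facts verify the Lindeberg condition of Hájek's (1960) central limit theorem for sampling without replacement. Thus, given the data, the variables $n^{1/2}(\bar\psi_l-\bar\psi)/\tau$ are independent and asymptotically $N(0,\lambda_r^l-1)$. By (2.2), both $\mathcal L(\hat\theta-\theta)$ and $\mathcal L^B(G_r)$ are within $o_P(1)$ of $N(B,\tau^2/n)$ in $d_\infty$.

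(b) For some $\epsilon_0>0$ we have $p_0:=\lceil\epsilon_0n^{1-1/(2k)}\rceil\le p$ along a subsequence. The statistic $T=\hat\theta-G$ uses $k$ fits. Let $P=Q^{\pi,O}$ be given by Lemma 4.2 with $\delta=0.1$, for a fixed $\pi$ chosen below.

Let $m$ be the number of active observations. With probability tending to one, $n-m\ge n/2\ge p$, so the inactive part of the design has full rank. Apply Lemma 4.1 to the active observations, with $k+1$ in place of $k$. This gives

$$\hat\theta-\theta=\sum_{j\le k}B_j(p'/m)^j+\bar\psi+o_P(n^{-1/2}),$$

where $\bar\psi$ now averages the $m$ scores under $Q$. Replacing $m$ by $\pi n$ in the sum costs $o_P(n^{-1/2})$. So, for large $n$, there is a non-random interval $J$ of length $C_0(\pi n)^{-1/2}$ with $P(\hat\theta-\theta\in J)\ge0.9$. Here $C_0$ depends only on $k$, because $L_0$ does.

Choose $\pi$ so small that $\epsilon\epsilon_0^k\pi^{-k}\ge C_0\pi^{-1/2}$, and let $L=L(k,\pi)$. We have $P(G\in J)\ge0.9-2\Delta_n(G,L)$. If $\hat\theta-\theta$ and $G$ both lie in $J$, then $|T-\theta|\le\epsilon\{p_0/(\pi n)\}^k$. Therefore $0.8-2\Delta_n(G,L)\le0.1$. □

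The use of one replicate as a second copy of the estimation error is also the basis of the cheap bootstrap of Lam (2022).

**PROOF OF THEOREM 3.3.** By rotation, let $c$ be the first coordinate vector. For some $\epsilon>0$ we have $q:=\lfloor\epsilon n^{1/2}\rfloor\le p-1$ along a subsequence. Let $s$ equal $1,-1,0$ with probabilities $1/8,1/8,3/4$. Let $u,z,z'$ be standard normal of dimensions $1,q,p-1-q$, with all four independent. Put

$$x=\big(2|s|u,\ \sqrt8\,1_{\{s=-1\}}z,\ \sqrt{4/3}\,1_{\{s=0\}}z'\big),\qquad y=2su.$$

This law lies in $\mathcal P_p(3)$ and has $\beta=0$. For a nonsingular fit,

$$\hat\theta(w)=\frac{S_+(w)-S_-(w)}{S_+(w)+S_-(w)},\qquad S_+(w)=\sum_{s_i=1}w_iu_i^2,\qquad S_-(w)=\min_\phi\sum_{s_i=-1}w_i(u_i-z_i^T\phi)^2.$$

We have $S_\pm(\mathbf 1)/n\to1/8$ in probability, and $S_+(\mathbf 1)-S_-(\mathbf 1)=\sum s_iu_i^2+q+O_P(q^{1/2})$. Hence

$$n^{1/2}(\hat\theta-\theta)\Rightarrow N(4\epsilon,12). \tag{4.1}$$

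Rescaling the weights does not change the fit, so write $w_i=1+a_i$ with $\sum a_i=0$ and $\sum a_i^2=O_P(n\sigma_n^2)$. Only $o_P(n)$ weights are below $1/2$. Thus, with probability tending to one, the fit is nonsingular and $M=\sum_{s_i=-1}w_iz_iz_i^T\succeq(n/20)I$. For exchangeable $D_1,\dots,D_n$ independent of the weights,

$$E\Big[\Big(\sum a_iD_i\Big)^2\Bigm| w\Big]=(ED_1^2-ED_1D_2)\sum a_i^2\le2ED_1^2\sum a_i^2. \tag{4.2}$$

Let $\hat u_i$ be the residuals from the unweighted regression of $u$ on $z$ in the group $s=-1$, and let $\hat u_i=u_i$ elsewhere. Then

$$S_-(w)=\sum_{s_i=-1}w_i\hat u_i^2-v^TM^{-1}v,\qquad v=\sum_{s_i=-1}a_i\hat u_iz_i.$$

Given the $s_i$ and $z_i$, the residual vector is centred with covariance at most $I$. So $E(|v|^2\mid w)\le q\sum a_i^2$, and $v^TM^{-1}v=O_P(q\sigma_n^2)=o_P(n^{1/2}\sigma_n)$.

Also, $u_i-\hat u_i$ is conditionally centred normal with variance equal to the leverage of observation $i$ in that regression. These leverages sum to at most $q$, so $E(\hat u_1^2-u_1^2)^2=O(q/n)$. By (4.2),

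$$S_\pm(w)-S_\pm(\mathbf 1)=\sum_{s_i=\pm1}a_iu_i^2+o_P(n^{1/2}\sigma_n)=O_P(n^{1/2}\sigma_n).$$

The mean value theorem now gives $n^{1/2}G=4n^{-1/2}\sigma_n^{-1}\sum a_is_iu_i^2+o_P(1)$. The leading term has a symmetric law, so $\liminf P(n^{1/2}G\le\epsilon)\ge1/2$. By (4.1), the limit of $P(n^{1/2}(\hat\theta-\theta)\le\epsilon)$ is below $1/2$. □

**PROOF OF LEMMA 4.1.** Let $A=I-n^{-1}\sum x_ix_i^T$ and $\Gamma=n^{-1}\sum x_ie_i$. Under (3.1), for $t\ge0$,

$$P\big(|A|>C\{\sqrt{(p+t)/n}+(p+t)/n\}\big)\le2e^{-t}$$

(Vershynin (2012), Remark 5.40). So for each fixed $t$ we have $\||A|\|_t\le C\kappa^{1/2}$, and (3.1) also gives $\||x|^2\|_t\le Cp$. Further, $\|e\|_4\le C$. The Marcinkiewicz–Zygmund inequality, applied to each coordinate, gives $\||\Gamma|\|_3\le C\kappa^{1/2}$.

Put $U_h=c^TA^h\Gamma$, so that $U_0=\bar\psi$. The event $|A|\le1/2$ has probability at least $1-C\kappa$, and on it

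$$\Big|\hat\theta-\theta-\sum_{h=0}^{2k-2}U_h\Big|\le2|A|^{2k-1}|\Gamma|.$$

The right side has mean at most $C\kappa^k$. It remains to treat $U_h$ for $1\le h\le2k-2$.

Write $U_h$ as an average over $(h+1)$-tuples of observations, and group the tuples by their pattern of ties. This shows that $EU_h$ is a polynomial in $\kappa$ of degree at most $h$, with coefficients free of $n$. We also have $|EU_h|\le C\kappa^{(h+1)/2}$ for every $n\ge p$. So the constant term vanishes, and interpolation at $n=p,2p,\dots,hp$ bounds all coefficients by $C$. Hence $\sum_hEU_h=\sum_{j<k}B_j\kappa^j+O(\kappa^k)$.

For the variance, write $A=A'-x_1x_1^T/n$ and $\Gamma=\Gamma'+x_1e_1/n$. The pair $(A',\Gamma')$ is independent of the first observation and obeys the same moment bounds. The difference $U_h-c^TA'^h\Gamma'$ is a sum of fewer than $2^{h+1}$ products. A product with $j$ factors $x_1x_1^T$ is bounded, for some $a,b\ge0$, by one of

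$$n^{-j}\,|c^TA'^ax_1|\,|x_1|^{2j-2}\,|A'|^{h-j-a-b}\,|x_1^TA'^b\Gamma'|\qquad(j\ge1),$$

$$n^{-j-1}\,|c^TA'^ax_1|\,|x_1|^{2j}\,|A'|^{h-j-a}\,|e_1|\qquad(j\ge0).$$

Apply Hölder's inequality, first conditionally on $(A',\Gamma')$. The $L^2$ norms are at most $Cn^{-1}\kappa^{(h+j-1)/2}$ and $Cn^{-1}\kappa^{(h+j)/2}$ respectively. By the Efron–Stein inequality,

$$\operatorname{Var}U_h\le nE(U_h-c^TA'^h\Gamma')^2\le C\kappa/n.$$

Markov's inequality completes the proof. □

The proof of Lemma 4.2 requires a construction and three further lemmas. From here on, $C$ depends only on $k$.

**The construction.** Fix an integer $d\ge1$ and put $d_j=(32k)^{j-1}d$. A *chain* is a regression model with $2k$ equally likely cells $(j,s)$, where $1\le j\le k$ and $s=\pm1$. Its parameters are drawn independently: $\gamma$ is uniform on $[-1,1]^k$, and $q_{js}$ is uniform on $\{d_j+1,\dots,2d_j\}$. Its regression coefficients are $b_1,\dots,b_k$ and vectors $\phi_{js}\in\mathbb R^{q_{js}}$.

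For an observation in cell $(j,s)$, draw independent standard normal $u\in\mathbb R$ and $z\in\mathbb R^{q_{js}}$. Define $(x,y)$ by requiring that, for all values of the coefficients,

$$y-x^T(b,\phi)=u\{(\gamma_j+s)b_{j-1}-b_j\}-z^T\phi_{js},\qquad b_0:=1. \tag{4.3}$$

We realise each normal vector as an initial segment of an infinite normal sequence that is independent of the parameters.

Take $m\ge16kd_k$ observations from a chain. Call the sample *full* if each cell has more than $2d_k$ members. By Chebyshev's inequality this fails with probability at most $C/d$. For $w\in(0,\infty)^m$ let

$$S_{js}=\min_\phi\sum_{i\in(j,s)}w_i(u_i-z_i^T\phi)^2,\qquad g_j=S_{j+}+S_{j-},\qquad \xi_j(w)=\frac{S_{j+}-S_{j-}}{g_j}.$$

These do not depend on $\gamma$. For a full sample, almost surely all $S_{js}>0$, so $|\xi_j|<1$. After minimising over the $\phi_{js}$, the weighted sum of squares is

$$\sum_{j=1}^kg_j\big[\{b_j-(\gamma_j+\xi_j)b_{j-1}\}^2+(1-\xi_j^2)b_{j-1}^2\big]. \tag{4.4}$$

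The normal equations are $Hb=(g_1(\gamma_1+\xi_1),0,\dots,0)^T$. Here $H$ is tridiagonal, with $H_{j-1,j}=-g_j(\gamma_j+\xi_j)$ and $H_{jj}\le g_j+4g_{j+1}$, where $g_{k+1}=0$. By Cramer's rule, the fitted value of $b_k$ is

$$F(w)=\frac{\prod_{j=1}^k(\gamma_j+\xi_j(w))}{D_w(\gamma)},\qquad D_w(\gamma)=\frac{\det H}{g_1\cdots g_k}. \tag{4.5}$$

The denominator is a polynomial in $\gamma$ of degree at most $2k$, and on the cube

$$1\le D_w(\gamma)\le\prod_{j<k}(1+4g_{j+1}/g_j). \tag{4.6}$$

For the first inequality, drop the non-negative terms $(1-\xi_j^2)b_{j-1}^2$ from (4.4), which leaves a form with determinant $g_1\cdots g_k$. The second is Hadamard's inequality.

The population criterion has the form (4.4) with equal $g_j$ and all $\xi_j=0$. So the population value of $b_k$ is

$$f=\frac{\gamma_1\cdots\gamma_k}{D_0(\gamma)},\qquad 1\le D_0\le5^k. \tag{4.7}$$

If $w$ has zero entries, define $F(w)=\lim_{t\downarrow0}F(w+t\mathbf 1)$. The limit exists because $F(w+t\mathbf 1)$ is a rational function of $t$ bounded by $2^k$. It equals the fitted $b_k$ whenever the weighted design is nonsingular. If the sample is not full, put $F\equiv0$.

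**LEMMA 4.3.** *For every $\delta>0$ there are $\epsilon_1>0$ and $d_*$, depending only on $k$ and $\delta$, with the following property. If $d\ge d_*$ and $w\in(0,\infty)^m$ is fixed, then with probability at least $1-\delta$ the sample is full and*

$$|\xi_j(w)|\ge\epsilon_1d/m\quad(j\le k),\qquad g_{j+1}\le g_j/\epsilon_1\quad(j<k).$$

**PROOF.** We use two elementary facts.

(i) Suppose $V_i\ge0$ and $P(V_i<t)\le\delta'$ for all $i$. Then any fixed convex combination of the $V_i$ is below $t/2$ with probability at most $2\delta'$. To see this, apply Markov's inequality to the same combination of the indicators $1_{\{V_i<t\}}$. In particular, a non-negative quadratic form in standard normal variables is below $t$ times its mean with probability at most $C\sqrt t$.

(ii) If $V$ is normal with mean $\mu\ne0$, then $P(|V|\le t|\mu|)\le t$ for $t\le1/2$. Indeed, at distance at least $|\mu|/2$ from the mean, a normal density is at most $1/(2|\mu|)$.

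*The bound on $\xi_j$.* Condition on cell labels that make the sample full. Write $S(q)$ for the value of $S_{j+}$ when $q_{j+}=q$. We claim that for $d_j<q<q'\le2d_j$ and $t\le1/2$,

$$P\Big(1-\frac{S(q')}{S(q)}\le t^6\,\frac{q'-q}m\Big)\le C\sqrt t. \tag{4.8}$$

Let $u$ now denote the vector of the $u_i$ in the cell. Then $S(q)=u^TMu$, where $M\ne0$ is non-negative definite and depends only on $w$ and the first $q$ nuisance columns. Let $Z$ consist of the next $q'-q$ columns, and let $v$ be the Euclidean projection of $u$ on their span. Since $S(q')=\min_\phi(u-Z\phi)^TM(u-Z\phi)$, minimising over multiples of $v$ gives

$$S(q)-S(q')\ge(u^TMv)^2/v^TMv.$$

Given $(M,Z,v)$, the variable $u^TMv$ is normal with mean $v^TMv$. By (ii), $S(q)-S(q')>t^2v^TMv$ except with probability $t$.

The vector $v$ is independent of $M$ and spherically symmetric, with $|v|^2\sim\chi^2_{q'-q}$. Represent it as $|v|\tilde z/|\tilde z|$, with $\tilde z$ an independent standard normal vector. By (i) and Markov's inequality, except with probability $C\sqrt t$,

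$$|v|^2\ge t(q'-q),\qquad\tilde z^TM\tilde z\ge t\operatorname{tr}M,\qquad|\tilde z|^2\le m/t,\qquad S(q)\le\operatorname{tr}M/t.$$

Together these prove (4.8).

Let $\mathcal E(q)$ be the event that $|\xi_j|\le\rho:=t^7d/(4m)$ when $q_{j+}=q$. Draw two independent values $q,q'$ of $q_{j+}$, with all other randomness shared. By Jensen's inequality, $P(\mathcal E(q))^2\le P(\mathcal E(q)\cap\mathcal E(q'))$. On this intersection,

$$\frac{S(\max(q,q'))}{S(\min(q,q'))}\ge\Big(\frac{1-\rho}{1+\rho}\Big)^2\ge1-\frac{t^7d}m.$$

Since $P(|q-q'|\le td)\le2t+1/d$, (4.8) gives $P(\mathcal E(q))^2\le C\sqrt t+1/d$. Take $t$ small and $d$ large.

*The bound on $g_{j+1}$.* We no longer condition on the labels. Order the observations so that $w_1\ge\dots\ge w_m$, and put $w_{m+1}=0$, $h=16kd_j$ and

$$W=\sum_{i=h}^mi(w_i-w_{i+1})=hw_h+\sum_{i>h}w_i.$$

Let $R_i$ be the unweighted residual sum of squares of $u$ on $z$ for the members of cell $(j,+)$ among the first $i$ observations. Summation by parts gives $S_{j+}\ge\sum_{i\ge h}(w_i-w_{i+1})R_i$.

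The number $N_i$ of these members is binomial with mean $i/(2k)$, and conditionally $R_i$ is $\chi^2$ with $(N_i-q_{j+})_+$ degrees of freedom. For $i\ge h$ we have $q_{j+}\le i/(8k)$, so Chebyshev's inequality gives $P(R_i<i/(4k))\le C/d$. By (i),

$$P\big(g_j<W/(8k)\big)\le C/d. \tag{4.9}$$

Cell $(j+1,s)$ has some number $n_0\le h$ of members among the first $h$ observations, and it has $q\ge2h+1$ nuisance coefficients. Let $\phi$ be the minimum norm vector that fits these members exactly. The inverse Wishart mean gives $E(|\phi|^2\mid n_0,q)=n_0/(q-n_0-1)\le1$. Given the labels and $q$, the remaining members are independent of $\phi$, so each has $E(u_i-z_i^T\phi)^2\le2$. Hence $Eg_{j+1}\le4W$. Markov's inequality and (4.9) finish the proof. □

**LEMMA 4.4.** *For every $\delta>0$ there are $\epsilon_2>0$ and $d_*$, depending only on $k$ and $\delta$, such that for $d\ge d_*$, all fixed $w^1,\dots,w^k\in[0,\infty)^m$ and all $\alpha\in\mathbb R^k$,*

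$$P\Big(\Big|f-\sum_{l=1}^k\alpha_lF(w^l)\Big|<\epsilon_2(d/m)^k\Big)\le\delta.$$

**PROOF.** By Fatou's lemma we may assume that all weights are positive. With probability at least $1-\delta/2$, the conclusions of Lemma 4.3 hold for all $k$ weight vectors. This event does not involve $\gamma$. Work on it, and condition on everything except $\gamma$. Then

$$\Psi(\gamma)=\Big(f-\sum_l\alpha_lF(w^l)\Big)D_0(\gamma)\prod_lD_{w^l}(\gamma)$$

is a polynomial of degree at most $2k^2+k$.

Consider the point $\gamma^*$ of the cube with $\gamma^*_l=-\xi_l(w^l)$. By (4.5), every $F(w^l)$ vanishes there. So (4.6) and (4.7) give, whatever $\alpha$ is,

$$|\Psi(\gamma^*)|\ge\prod_l|\xi_l(w^l)|\ge(\epsilon_1d/m)^k.$$

There is $t=t(k,\delta)>0$ such that every non-zero polynomial $\Psi$ of at most this degree satisfies $P(|\Psi(\gamma)|\le t\sup|\Psi|)\le\delta/2$, the supremum being over the cube. Otherwise, by compactness, some polynomial with supremum one would vanish on a set of positive measure. Finally, by (4.6) and Lemma 4.3, $D_0\prod_lD_{w^l}$ is bounded by a constant depending only on $k$ and $\delta$. □

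The next lemma passes from fixed linear combinations to adaptive, nonlinear rules. Gaussian conditioning on adaptive linear measurements is standard (Traub *et al.* (1988)). Leaving out one coordinate is in the spirit of the distance method of Rudelson and Vershynin (2008).

**LEMMA 4.5.** *Let $N=k+1$, let $\omega_1,\dots,\omega_N$ be independent, and let $f_a$ and $F_a(w)$ be real measurable functions of $\omega_a$ and $(\omega_a,w)$ respectively. Suppose that for each $a$ and all fixed $w^1,\dots,w^k$ and $\alpha$,*

$$P\Big(\Big|f_a-\sum_l\alpha_lF_a(w^l)\Big|<\rho\Big)\le\delta. \tag{4.10}$$

*Let $\eta\sim N(0,I_N)$ be independent of $\omega$. For $l\le k$ let $Y_l=\sum_a\eta_aF_a(w^l)$, where $w^l$ is a function of $Y_1,\dots,Y_{l-1}$. Then for every $R>0$ and every possibly randomised function $T$ of $(\omega,Y)$,*

$$P\Big(\Big|T-\sum_a\eta_af_a\Big|\le\delta\rho,\ |\eta|\le R\Big)\le(Ne^{NR^2/2}+2\sqrt N)\,\delta.$$

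**PROOF.** Write $\boldsymbol f=(f_a)_a$ and $\boldsymbol F^l=(F_a(w^l))_a$. Let $\Pi$ be the projection of $\mathbb R^N$ on the orthogonal complement of $\boldsymbol F^1,\dots,\boldsymbol F^k$. Conditioning on $Y_1,\dots,Y_k$ in turn shows that, given $(\omega,Y)$, the law of $\eta$ is $N(\mu,\Pi)$, where $\mu=(I-\Pi)\eta$ is a function of $(\omega,Y)$.

So the target $\eta^T\boldsymbol f$ is conditionally normal with standard deviation $|\Pi\boldsymbol f|$. When this is at least $\rho/(2\sqrt N)$, the conditional probability that $T$ is within $\delta\rho$ of the target is at most $2\sqrt N\delta$. It remains to show that

$$P\big(|\Pi\boldsymbol f|<\rho/(2\sqrt N),\ |\mu|\le R\big)\le Ne^{NR^2/2}\delta. \tag{4.11}$$

For each $a$, let $\alpha^{(a)}$ be the minimum norm least squares coefficients of $\boldsymbol f$ on the $\boldsymbol F^l$ when coordinate $a$ is omitted. Put $\Delta^{(a)}=\boldsymbol f-\sum_l\alpha^{(a)}_l\boldsymbol F^l$. The coordinates of $\Delta^{(a)}$ other than $a$ have norm at most $|\Pi\boldsymbol f|$, and $\Pi\Delta^{(a)}=\Pi\boldsymbol f$. Therefore

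$$\Pi_{aa}^{1/2}\,|\Delta^{(a)}_a|\le2|\Pi\boldsymbol f|.$$

Since $\operatorname{tr}\Pi\ge1$, some $a$ has $\Pi_{aa}\ge1/N$. Thus the event in (4.11) is contained in the union of the events

$$\mathcal A_a=\{\Pi_{aa}\ge1/N,\ |\mu_a|\le R,\ |\Delta_a^{(a)}|<\rho\}.$$

Let $P_a$ refer to the experiment in which $\eta_a$ is replaced by zero. In that experiment, $Y$, the weights and $\alpha^{(a)}$ are independent of $\omega_a$. So (4.10) gives $P_a(\mathcal A_a)\le\delta$.

We now compare the laws of $Y$ under $P$ and $P_a$ for fixed $\omega$. Partition the possible values of $Y$ by the set $\mathcal I$ of those $l$ for which $\boldsymbol F^l$ is not in the span of its predecessors. Under both laws, the other $Y_l$ are determined by earlier ones through the same linear relations. Where $\Pi_{aa}>0$, deleting coordinate $a$ is injective on the span of the $\boldsymbol F^l$, so it creates no further relations.

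On such a piece, multiply the successive conditional normal densities. The density of $Y_{\mathcal I}$ is then given by the $N(0,K)$ formula under $P$, and by the $N(0,K-vv^T)$ formula under $P_a$. Here $K$ is the Gram matrix of $(\boldsymbol F^l)_{l\in\mathcal I}$ and $v=(F_a(w^l))_{l\in\mathcal I}$, both evaluated at the weights determined by $Y$. We have $v^TK^{-1}v=1-\Pi_{aa}$ and $v^TK^{-1}Y_{\mathcal I}=\mu_a$. The rank one update formulas give

$$\frac{dP_a}{dP}=\Pi_{aa}^{-1/2}\exp\Big(-\frac{\mu_a^2}{2\Pi_{aa}}\Big)\ge e^{-NR^2/2}\quad\text{on }\mathcal A_a.$$

Averaging over $\omega$ yields $P(\mathcal A_a)\le e^{NR^2/2}\delta$, which proves (4.11). □

**PROOF OF LEMMA 4.2.** *The prior.* Let $N=k+1$ and $d=\lfloor p_0/\{6kN(32k)^{k-1}\}\rfloor$. Draw $N$ independent chains with disjoint sets of coefficients, and let an observation $(x,y)$ come from a uniformly chosen chain. The dimension is $p'\le5kNd_k<p_0$. Put $\Sigma=Exx^T$, and let $Q$ be the law of $(\Sigma^{-1/2}x,y)$.

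Draw $\eta\sim N(0,I_N)$ independently. Let $\ell\in\mathbb R^{p'}$ have entry $\eta_a$ at the coefficient $b_k$ of chain $a$, and zeros elsewhere. The matrix $\Sigma$ is block diagonal. Its block for $b_1,\dots,b_k$ in one chain is the matrix $H$ with $g_j=1/(kN)$ and $\xi_j=0$. By (4.6) the inverse of this block is bounded, so $|\Sigma^{-1/2}\ell|\le C_1|\eta|$ with $C_1=C_1(k)$.

The quantity $V=E(\ell^T\Sigma^{-1}x)^2e^2$ depends only on $\eta$ and the vectors $\gamma$, and it is almost surely positive. Indeed, in the cells $(1,\pm)$ of the first chain, $\ell^T\Sigma^{-1}x$ is a positive multiple of $\eta_1\gamma_2\cdots\gamma_k\,u$, and $e=(\gamma_1\pm1-b_1)u$ is non-zero for at least one sign. So we can choose $R=R(k)$ for which

$$\mathcal G=\{|\eta|\le R,\ V\ge1/R\}$$

has probability at least $1/2$. Put $\Lambda=C_1R$.

On $\mathcal G$, extend $\Lambda^{-1}\Sigma^{-1/2}\ell$ to a unit vector $v\in\mathbb R^p$, using a non-negative entry in position $p'+1$ and zeros after it. Draw $O$ uniformly from the orthogonal matrices with $Ov=c$. Under $Q^{\pi,O}$,

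$$\theta=\Lambda^{-1}\sum_a\eta_af_a,\qquad\tau^2=\pi^{-1}\Lambda^{-2}V,$$

where $f_a$ is (4.7) for chain $a$.

Under $Q$, each unit linear form in the regressors has variance one and is a mixture of centred normals with mixing probabilities $1/(2kN)$. Under $Q^{\pi,O}$ the same holds with mixing probabilities at least $\pi/(2kN)$. Also $|y|\le2|u|$ under $Q$. Hence $Q$ satisfies (3.1) and (3.2) with some $L_0(k)$, and $Q^{\pi,O}\in\mathcal P_p(L)$ with some $L(k,\pi)$.

*Reduction to Lemma 4.5.* The unrotated sample $(x_i^\circ,y_i^\circ)$ is independent of $\eta$. The number of observations from each chain is binomial with mean $\pi n/N$, and $16kd_k\le4\pi n/(9N)$. So, except with probability $C/p_0$, all these numbers lie in $[16kd_k,\pi n]$ and all chain samples are full. In that case, on $\mathcal G$, every nonsingular fit satisfies

$$\hat\theta(w)=\Lambda^{-1}\sum_a\eta_aF_a(w),$$

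where $F_a$ is the function $F$ of chain $a$, applied to the weights of its observations.

Condition on $\zeta$, on the normal sequences of the inactive observations, and on an allocation of observations to chains with sizes in the above range. Let $\omega_a$ comprise the parameters, cell labels and normal sequences of chain $a$. The $\omega_a$ are independent. For any $\delta'>0$ and all sufficiently large $d$, Lemma 4.4 gives (4.10) with $\delta'$ in place of $\delta$ and

$$\rho=\epsilon_2\{d/(\pi n)\}^k.$$

We check that the other arguments of $T$ reveal nothing further about $\eta$. Both $\boldsymbol y$ and $XX^T$ are functions of $\omega$. A nonsingular fit has $\hat\beta(w^l)=OV_l$, where $V_l$ is determined by $\omega$ and $w^l$, and $\hat\theta(w^l)=v^TV_l$. In particular, given $v$, the weights do not depend on $O$.

If another unit vector $v'$ has the same inner products with the $V_l$, then the reflection exchanging $v$ and $v'$ fixes every $V_l$. By the invariance of the uniform law of $O$, the conditional law of the vectors $OV_l$ depends on $v$ only through the fitted contrasts. So $T$ is a randomised function of $\omega$, the fitted contrasts, and the set of singular fits.

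That set has $2^k$ possible values. For each value, run the procedure as though exactly those fits were singular, answering the others by $\Lambda^{-1}\sum_a\eta_aF_a(w^l)$. Let it report $0$ if these answers are impossible. Each such run is of the form covered by Lemma 4.5. On $\mathcal G$, when all chain samples are full, one of these runs coincides with the true one. Therefore

$$P\big(\mathcal G,\ |T-\theta|\le\delta'\rho/\Lambda\big)\le2^k(Ne^{NR^2/2}+2\sqrt N)\delta'+C/p_0.$$

Choose $\delta'$ and then $p_*$, depending only on $k$ and $\delta$, so that the right side is at most $\delta/2$. Since $d\ge p_0/C$, we have $\delta'\rho/\Lambda\ge\epsilon\{p_0/(\pi n)\}^k$ with $\epsilon=\epsilon(k,\delta)>0$. As $P(\mathcal G)\ge1/2$, the probability in the lemma is at most $\delta$ on average over the prior conditioned on $\mathcal G$. It is therefore at most $\delta$ for at least one of these laws. □

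## References

Bickel, P. J. and Yahav, J. A. (1988). Richardson extrapolation and the bootstrap, *J. Amer. Statist. Assoc.*, **83**, 387–393.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces, arXiv:2604.01470.

Chang, W., Kuchibhotla, A. K. and Rinaldo, A. (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$, arXiv:2307.00795.

Chatterjee, S. and Bose, A. (2002). Dimension asymptotics for generalised bootstrap in linear regression, *Ann. Inst. Statist. Math.*, **54**, 367–381.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models, *J. Mach. Learn. Res.*, **19**(5), 1–66.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population, *Publ. Math. Inst. Hungar. Acad. Sci.*, **5**, 361–374.

He, S. and Lam, H. (2024). Statistically optimal uncertainty quantification for expensive black-box models, arXiv:2408.05887.

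Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series, *IEEE Trans. Inform. Theory*, **66**, 4392–4418.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models, *Ann. Inst. H. Poincaré Probab. Statist.*, **57**, 351–386.

Lam, H. (2022). A cheap bootstrap method for fast inference, arXiv:2202.00090.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators, arXiv:2411.02909.

Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models, *Ann. Statist.*, **21**, 255–285.

Rudelson, M. and Vershynin, R. (2008). The Littlewood–Offord problem and invertibility of random matrices, *Adv. Math.*, **218**, 600–633.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation, *J. Amer. Statist. Assoc.*, **66**, 524–533.

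Traub, J. F., Wasilkowski, G. W. and Woźniakowski, H. (1988). *Information-Based Complexity*, Academic Press, New York.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices, *Compressed Sensing: Theory and Applications* (eds. Y. C. Eldar and G. Kutyniok), 210–268, Cambridge University Press, Cambridge.
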